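# Variable sample size method for recovering the solution sets of nested problems with analytic expectation constraints at the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study problems built from a mapping in the form of mathematical expectation on a box. The class contains equality constrained programs and every problem that can be written with this mapping, polynomial inequalities and finitely many quantifiers over the reals, such as multilevel, minimax and equilibrium problems. We assume that the expectation is real analytic, that the sampled functions are infinitely differentiable with square integrable derivatives, and that the solution set is bounded. No constraint qualification, second order condition, convexity or uniqueness is required. We construct a method that makes at most $2N$ evaluations on a cumulative sample and recovers the entire solution set with Hausdorff error $O(N^{-1/2})$ in probability. Almost surely, it also decides every yes/no question of the same form correctly for all large $N$. If the sampled functions only have bounded variance, the rate holds up to a power of $\log N$. No rate is possible if analyticity is weakened to infinite differentiability. The results are asymptotic for each fixed problem and count evaluations only. The remaining computation is finite but not practical.

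**Keywords** stochastic optimization · equality constraints · variable sample size · degenerate problems · multilevel optimization · subanalytic sets

## 1 Introduction

Our starting point is the problem

$$\min_{x\in X} f(x)\quad\text{subject to } h(x)=0,\qquad h(x)=E[H(x,\xi)],\tag{1}$$

where $X=[-1,1]^n$ and $h$ is accessible only through evaluations of $H$. Let $h_N(x)=\frac1N\sum_{i=1}^N H(x,\xi_i)$ and $Q=[-2,2]^n$. Except when discussing (1) itself, we regard $f$ as one more component of $h$, which does not depend on $\xi$. We write $\|\cdot\|_d$ for the $C^d$ norm of a mapping on its box.

**Assumption 1** *The sample $\xi_1,\xi_2,\dots$ is i.i.d., $\sup_{x\in Q}E\|H(x,\xi)\|^2<\infty$, and $h$ is real analytic on a neighborhood of $Q$.*

**Assumption 2** *$H(\cdot,\xi)\in C^\infty(Q)$ for every $\xi$, and $E\|H(\cdot,\xi)\|_d^2<\infty$ for every $d$.*

For example, both hold for an i.i.d. normal sample and $H(x,\xi)=c(\xi x)$ with $c$ polynomial.

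We treat (1) as a member of a larger class. A *formula* is built with "and", "or", "not" and the quantifiers $\exists,\forall$ over real numbers from two kinds of statements:

- polynomial equations and inequalities with rational coefficients;
- statements "$x\in[-\rho,\rho]^n$ and $h_i(x)=y$", with $\rho\in[1,2)$ rational.

Real constants can be supplied as constant components of $h$. A formula $\Phi$ with $p$ free variables gives the *definable* set

$$S=\{z\in\mathbb R^p:\Phi(z)\}.$$

A formula without free variables is a *sentence*.

The feasible set, the solution set and the optimal value of (1) are definable. So are Pareto fronts, sets of Nash equilibria, and the solution sets of optimistic or pessimistic multilevel problems with nonconvex lower levels. Derivatives are definable through limits. Hence "the linear independence constraint qualification (LICQ) holds at every solution" is a sentence.

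Krklec Jerinkić and Rožnjik [13] solve (1), without the box, by a quadratic penalty method with a cumulative sample of variable size. They show that bounded iterates almost surely have an accumulation point which is stationary for $\|h\|^2$, and which is a Karush-Kuhn-Tucker point under LICQ. Their experiments measure something more demanding, the number of evaluations needed to come within distance $\tau$ of the solution.

The known $N^{-1/2}$ rates for this distance rest on LICQ with second order conditions, or on a nonsingular Jacobian [20, 22]. Without regularity, the sample average approximation (SAA) may be infeasible, and Lew, Bonalli and Pavone [17] restore consistency by relaxing the constraints. Chernozhukov, Hong and Tamer [2] obtain Hausdorff rates for solution sets, with an exponent that depends on how fast the criterion grows away from the set. For degenerate moment equations the usual estimators slow down [14]. Lee and Liao [16] recover $N^{-1/2}$ by adding derivative equations when the form of the degeneracy is known.

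We prove that, under Assumptions 1 and 2, neither degeneracy nor nesting affects the rate. Every bounded definable set can be recovered with Hausdorff error $O(N^{-1/2})$ in probability, by a method that is given only the formula (Theorem 3). Under Assumption 1 alone, which allows discontinuous $H$, we lose at most a power of $\log N$. The difficulty is that $S$ is in general a discontinuous function of $h$. We show that, at each analytic $h$, its closure agrees with the value of some locally Lipschitz function of $h$, and that such a function can be identified from noisy data.

Several ingredients are borrowed. The geometry rests on theorems of Gabrielov [8] and of Bierstone and Milman [1]; see also [21]. The closest work in logic is that of Miller [19], who decides sentences using an approximation oracle together with an exact oracle for identities. Our Theorem 1 needs only approximate function values, but is correct only in the limit. Our Theorem 2 is a variant of his parametrization theorem, in a form that permits perturbation. Lemma 4 uses an argument familiar from [12] and related to deflation [18]. Eventually correct tests go back to [3, 4], hierarchies of small tolerances appear in [9], and the sampling design is Heinrich's multilevel method [11]. Pointwise rates that beat uniform rates are known for finite mixtures [10].

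Section 2 describes the method and Section 3 analyzes it. Section 4 contains examples and limitations, and Section 5 concludes.

## 2 The Algorithm

The method builds a polynomial $u_N$ approximating $h$. It then selects a stable way of computing $S$ and applies it to $u_N$. We first describe the candidates.

A *box* is a closed box with rational vertices and nonempty interior. A *recipe* $P$ is a finite expression with an associated box $B_P$. For a mapping $u$ that is analytic near $Q$, the recipe is either undefined at $u$ or yields a mapping $P[u]$ that is analytic near $B_P$. Recipes are generated by the following rules. In each rule, the constituent recipes must be defined at $u$.

- **(P1)** A polynomial mapping with rational coefficients, on any box, is a recipe. So is $u$ itself, on any box in the interior of $Q$.
- **(P2)** If $P_1,\dots,P_l$ have a common box, one may form $P_0[u]\circ(P_1[u],\dots,P_l[u])$. It is defined if the inner mapping sends that box into the interior of $B_{P_0}$.
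- **(P3)** One may take a partial derivative of $P[u]$. If $B_P=B\times I$ with $I$ an interval, one may also form the divided difference
$$(y,t,t')\mapsto\int_0^1\partial_tP[u]\big(y,\,t'+s(t-t')\big)\,ds\quad\text{on } B\times I\times I .$$
- **(P4)** If $B_P=B\times B'$ and $P[u]$ has $\dim B'$ components, one may form the implicit function $y\mapsto t(y)$ on $B$. It is defined if, for every $y\in B$, the system $P[u](y,t)=0$ has exactly one solution $t(y)\in B'$, this solution is interior to $B'$, and $\partial_tP[u]$ is nonsingular there.

There are countably many recipes. Let $L_1,L_2,\dots$ enumerate the finite lists of $\mathbb R^p$-valued recipes, including the empty list.

By induction on (P1)–(P4), the assertion "$P$ is defined at $h$" is a sentence, and the graph of $P[h]$ is given by a formula. Neither depends on $h$. Indeed, derivatives are limits, and a divided difference is a quotient for $t\ne t'$ and a derivative for $t=t'$. Consequently the following is a sentence:

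$$\sigma_i:\quad\text{all }P\in L_i\text{ are defined at }h,\text{ and }\ \bigcup_{P\in L_i}P[h](B_P)=\operatorname{cl}S .$$

**Algorithm 1**

**Step 0** Input: a formula $\Phi$ and $N\in\mathbb N$.

**Step 1** Compute $u_N$ by Algorithm 2.

**Step 2** Apply the tests of Theorem 1 to $\sigma_1,\dots,\sigma_N$, using $u_N$. Let $i$ be the first index whose sentence is declared true.

**Step 3** If $i$ exists and all $P\in L_i$ are defined at $u_N$, return $S_N=\bigcup_{P\in L_i}P[u_N](B_P)$. Otherwise return $S_N=\emptyset$.

To state the sampling rule, let $I_\ell$ denote polynomial interpolation on the tensor grid in $Q$ with $2^\ell$ Chebyshev nodes per coordinate. Put $I_{-1}=0$. Variant A is intended for Assumption 2, and variant B for the general case.

**Algorithm 2**

**Variant A** Set $N_\ell=\lfloor 2^{-(n+1)\ell}N\rfloor$, and let $L$ be the largest index with $N_L\ge1$. Return
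$$u_N=\sum_{\ell=0}^L(I_\ell-I_{\ell-1})h_{N_\ell}.$$

**Variant B** Set $j=\lfloor\log_2N\rfloor$, and let $\ell\ge0$ be the least integer with $2^\ell\ge j^2$. Return $u_N=I_\ell h_M$ with $M=\max\{1,\lfloor2^{j-n\ell}\rfloor\}$.

Since the sample is cumulative, the values of $h_{N_{\ell+1}}$ on grid $\ell$ are obtained while computing those of $h_{N_\ell}$. Variant A therefore makes at most $\sum_\ell2^{n\ell}N_\ell\le2N$ evaluations of $H$, and increasing $N$ only adds evaluations. Variant B makes at most $N$ evaluations for large $N$.

The evaluations do not depend on $\Phi$. Steps 2 and 3 of Algorithm 1 consist of finitely many semialgebraic operations on the coefficients of $u_N$.

## 3 Convergence analysis

Throughout, $C$ denotes constants that may depend on the problem but not on $N$. For the Hausdorff distance we put $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,Y)=\infty$ if $Y\neq\emptyset$. Also, $\operatorname{dist}(x,\emptyset)=\infty$. Note that $d_H$ does not distinguish a set from its closure.

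Probability enters only through the first lemma.

**Lemma 1** *Suppose that Assumption 1 holds, and fix $d$.*

*a) Under Assumption 2, variant A satisfies $E\|u_N-h\|_d=O(N^{-1/2})$, and $\|u_N-h\|_d=O(\sqrt{\log\log N/N})$ a.s.*

*b) Variant B satisfies $\|u_N-h\|_d=O(N^{-1/2}(\log N)^b)$ a.s., for some $b$ depending on $d$ and $n$.*

*Proof* The Lebesgue constant of $I_\ell$ is $O((\ell+1)^n)$. By Markov's inequality, polynomials in the range of $I_\ell$ satisfy $\|\cdot\|_d\le C4^{d\ell}\|\cdot\|_0$. Together with Jackson's theorem [5], these facts give a $D$ such that

$$\|(I_\ell-I_{\ell-1})\varphi\|_d\le C2^{-(n+1)\ell}\|\varphi\|_D$$

for all smooth $\varphi$. Summing over the levels above $\ell$ gives the same bound for $\|\varphi-I_\ell\varphi\|_d$. Since $2^{-(n+1)L}\le C/N$, variant A satisfies

$$\|u_N-h\|_d\le C\sum_{\ell=0}^L2^{-(n+1)\ell}\|h_{N_\ell}-h\|_D+C/N.\tag{2}$$

The norm $\|\cdot\|_D$ is dominated by a Hilbert Sobolev norm, in which $H(\cdot,\xi)$ is square integrable. Hence $E\|h_M-h\|_D\le CM^{-1/2}$. The law of the iterated logarithm in Hilbert space [15, Chapter 8] gives $\|h_M-h\|_D=O(\sqrt{\log\log M/M})$ a.s. Inserting these bounds in (2), with $N_\ell\ge\frac12 2^{-(n+1)\ell}N$, proves a).

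In variant B, Chebyshev's inequality shows that the error at some node exceeds $j^{n+1}M^{-1/2}$ with probability at most $C2^{n\ell}j^{-2n-2}\le Cj^{-2}$. Almost surely this happens for finitely many $j$ only. Polynomial approximation of analytic functions converges geometrically, so $\|h-I_\ell h\|_d\le Ce^{-cj^2}$ for some $c>0$. The bounds of Lebesgue and Markov now give b). □

In either case the following holds almost surely:

$$\|u_N-h\|_0\le N^{-1/4}\ \text{ for all large }N,\qquad \|u_N-h\|_d\to0\ \text{ for every }d.\tag{3}$$

From here on we work with an arbitrary analytic $h$ and an arbitrary sequence of polynomials satisfying (3).

We next put formulas in a normal form. Choose a rational $\rho\in[1,2)$ at least as large as every radius in the given formula, and let $J=[-\rho,\rho]$. An *elementary set* is a set $\{x\in J^q:g(x)\ge0\}$, where $g$ is a rational polynomial in the variables and in the $h_i$ evaluated at $n$-tuples of the variables.

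Substitute $t/(\rho^2-t^2)$, with $|t|<\rho$, for each variable of the formula, and clear denominators. A statement involving $h_i$ is rewritten with an auxiliary point $w\in J^n$, using the equations $w_k(\rho^2-t_k^2)=t_k$ and $h_i(w)(\rho^2-s^2)=s$. It follows that every sentence, and every definable subset of $J^p$, arises from elementary sets by Boolean operations and coordinate projections. The sequence of operations depends only on the formula.

Let $\mathcal A_q$ be the algebra of rational polynomials in $x_1,\dots,x_q$ and in all derivatives $\partial^\beta h_i$ evaluated at $n$-tuples of these variables. It is closed under differentiation. A *basic set* is a Boolean combination of sets $\{x\in J^q:g(x)\ge0\}$ with $g\in\mathcal A_q$. We use three known results.

**(F1)** [6, 7] Globally subanalytic sets contain the definable sets and are closed under first order definitions. A globally subanalytic function $\varphi$ with $\varphi(t)\to0$ as $t\downarrow0$ satisfies $|\varphi(t)|\le Ct^\alpha$ for small $t$ and some $\alpha>0$. A nonempty globally subanalytic set $Y$ satisfies $\dim\operatorname{cl}Y=\dim Y$ and $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$.

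**(F2)** [8] The complement in $J^p$ of the projection of a basic set is again the projection of a basic set. Hence every definable subset of $J^p$ is the projection of a basic set. No real constants are added to the algebra (see also [19, Theorem 0.3]).

**(F3)** [1, Sections 3 and 5] Let $\mathcal C$ be a class of analytic functions that contains the real polynomials and is closed under composition, differentiation, division by a coordinate and local inversion. Let $g\in\mathcal C(U)$ be not identically zero, with $U$ open and connected, and let $K\subset U$ be compact. Then there is a proper $\mathcal C$-mapping $\psi$ from a $\mathcal C$-manifold onto a neighborhood of $K$ with the following property. In suitable $\mathcal C$-coordinates centered at any point, $g\circ\psi$ is a monomial times a nonvanishing function.

Consider a rule that assigns to each analytic $h$ a compact subanalytic set $K\subset J^q$. Call it *trackable* if there are positive numbers $r_N\to0$ and compact semialgebraic sets $K_N\subset J^q$, computed from $u_N$, such that

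$$d_H(K_N,K)\le r_N\quad\text{for all large }N$$

whenever (3) holds. Neither $r_N$ nor the computation may depend on $h$.

A bound $Cr_N^\alpha$, with $C$ and $\alpha>0$ depending on $h$, is enough for trackability, because it is eventually smaller than $1/\log(2+1/r_N)$.

**Lemma 2** *Elementary sets are trackable. If $K$ and $K'$ are trackable, then so are their product and their coordinate projections. If they lie in the same cube, then so are $K\cup K'$, $K\cap K'$, $\operatorname{cl}(K\setminus K')$ and*

$$\Gamma(K,K')=\{(x,t):x\in K,\ 0\le t\le\min\{1,\operatorname{dist}(x,K')\}\}.$$

*Proof* For $K=\{g\ge0\}$, let $g_N$ be $g$ with $u_N$ in place of $h$, and put $K_N=\{g_N\ge-N^{-1/8}\}$. For large $N$ we have $K\subset K_N\subset\{g\ge-2N^{-1/8}\}$. By compactness, the sets $\{g\ge-t\}$ converge to $K$ in Hausdorff distance as $t\downarrow0$. By (F1), they do so at a power rate.

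Now let $r=r_N$ be a common rate for $K$ and $K'$. For products, projections, unions and $\Gamma$, apply the same operation to $K_N$ and $K_N'$. The error is at most $3r$.

For the intersection take $\{x\in K_N:\operatorname{dist}(x,K_N')\le2r\}$. Every point of $K\cap K'$ is within $r$ of this set. Conversely, this set lies in $Y_{3r}$, where $Y_t$ consists of the points of the cube within $t$ of both $K$ and $K'$. The sets $Y_t$ converge to $K\cap K'$, at a power rate by (F1).

For the difference take $\{x\in K_N:\operatorname{dist}(x,K_N')\ge3r\}$. Each of its points is within $r$ of a point $y\in K$ with $\operatorname{dist}(y,K')\ge r$, hence within $r$ of $K\setminus K'$. Conversely, put $Z_t=\{y\in K:\operatorname{dist}(y,K')\ge t\}$. Every point of $Z_{5r}$ is within $r$ of the chosen set. The sets $Z_t$ converge to $\operatorname{cl}(K\setminus K')$, again at a power rate. □

The next result passes from compact sets to arbitrary quantifiers. Its main point is that the number of operations is bounded in terms of the dimension alone, so it does not depend on $h$.

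**Theorem 1** *For every sentence there is a sequence of semialgebraic tests, the $N$th of which is applied to $u_N$, with the following property. If $h$ is analytic near $Q$ and (3) holds, then the tests return the truth value of the sentence for all large $N$.*

*Proof* We show that every set in the normal form is a fixed Boolean combination of trackable sets. This suffices, because a sentence corresponds to a subset of the one point space $J^0$, and trackable subsets of a point are eventually known exactly.

By Lemma 2, a Boolean combination of trackable sets is a finite union of differences of trackable sets. So it is enough to treat $A=\pi(K\setminus K')$, where $K,K'\subset J^{p+1}$ are trackable and $\pi$ drops the last coordinate.

Let $E\subset J^p$ be trackable. Then

$$\operatorname{cl}(E\cap A)=\pi\big(\operatorname{cl}((K\cap(E\times J))\setminus K')\big)$$

is trackable. We claim that $F=\operatorname{cl}(E\setminus A)$ is trackable too.

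Project $\Gamma(K,K')$ along the dropped coordinate and adjoin $J^p\times\{0\}$. The result is a trackable compact set of the form

$$W=\{(y,t):y\in J^p,\ 0\le t\le v(y)\},\qquad\text{with } A=\{v>0\}.$$

For compact $B\subset J^p$ define

$$T(B)=\{y:(y,0)\in\operatorname{cl}((B\times[0,1])\setminus W)\}.$$

The operation $T$ preserves trackability, by Lemma 2. The set $T(B)$ consists of the limits of sequences $y_k\in B$ with $v(y_k)\to0$.

Put $B_0=E$ and $B_{i+1}=T(B_i)$. These compact sets decrease. They all contain $E\setminus A$, and hence $F$. Let $U_i=B_i\setminus F$. This set is open in $B_i$, and $v>0$ on it.

Every nonempty relatively open $O\subset U_i$ is locally compact and is covered by the closed sets $\{v\ge1/k\}$. By Baire's theorem, $v$ is bounded away from zero on some nonempty relatively open subset of $O$. That subset does not meet $T(B_i)$. Thus $U_i\setminus U_{i+1}$ is dense in $U_i$, that is,

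$$U_{i+1}\subset\operatorname{cl}(U_i\setminus U_{i+1})\setminus(U_i\setminus U_{i+1}).$$

By (F1), $\dim U_{i+1}<\dim U_i$ unless $U_i$ is empty. Therefore $U_{p+1}=\emptyset$ and $F=B_{p+1}$, which proves the claim.

We finish with Hausdorff's chain of residues. Define trackable sets by

$$E_0=J^p,\qquad F_i=\operatorname{cl}(E_i\cap A),\qquad E_{i+1}=\operatorname{cl}(F_i\setminus A).$$

Since $F_i\setminus A\subset\operatorname{cl}(E_i\cap A)\setminus(E_i\cap A)$, (F1) gives $\dim E_{i+1}<\dim E_i$ unless $E_i$ is empty. So $E_{p+1}=\emptyset$.

Each $F_i\setminus E_{i+1}$ is contained in $A$. Conversely, if $y\in A$ and $i$ is the last index with $y\in E_i$, then $y\in F_i\setminus E_{i+1}$. Hence

$$A=\bigcup_{i=0}^p(F_i\setminus E_{i+1}),$$

which is the required representation. □

The rates $r_N$ in this proof are only iterated logarithms. They serve to select a list of recipes. The final accuracy comes from the next lemma.

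**Lemma 3** *Let $P$ be defined at $h$. For every $k$ there are $d$, $\delta>0$ and $C$ with the following property. If $u$ is analytic near $Q$ and $\|u-h\|_d\le\delta$, then $P$ is defined at $u$ and*

$$\|P[u]-P[h]\|_k\le C\|u-h\|_d .$$

*Proof* We use induction on the recipe, for all $k$ at once. Rule (P1) is clear. In (P2), the interior condition survives small perturbations by compactness, and the estimate follows from the chain rule and the mean value theorem. The operations in (P3) are linear and bounded from $C^{k+1}$ to $C^k$.

In (P4), let $G$ and $\tilde G$ be the systems obtained from $h$ and $u$. Put $\varepsilon=\|\tilde G-G\|_{k+1}$ and $A(y)=\partial_tG(y,t(y))$. By compactness there is $\eta>0$ such that, for all $y\in B$, the closed ball of radius $\eta$ around $t(y)$ is interior to $B'$ and $\|I-A(y)^{-1}\partial_tG(y,\cdot)\|\le1/4$ on it. Outside these balls $\|G\|$ has a positive lower bound.

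For small $\varepsilon$, therefore, $\tilde G(y,\cdot)$ has no zero outside the ball, and $t\mapsto t-A(y)^{-1}\tilde G(y,t)$ is a contraction of the ball. Its fixed point is a nonsingular zero within $C\varepsilon$ of $t(y)$.

The derivatives of an implicit function of orders $1,\dots,k$ are fixed polynomials in the derivatives of the system up to order $k$ and in the reciprocal of its Jacobian determinant, evaluated on the graph. So they also change by at most $C\varepsilon$. □

It remains to show that some $\sigma_i$ is true. Resolution of singularities introduces real constants, which recipes may not contain. The following lemma will remove them.

**Lemma 4** *Every nonempty bounded definable set $Y\subset\mathbb R^\nu$ contains a point $c^*$ such that, on any box, the constant mapping $c^*$ equals $P[h]$ for some recipe $P$.*

*Proof* After a rational scaling, (F2) shows that $Y$ is the projection of a basic set. Hence there are $g_0,\dots,g_l\in\mathcal A_q$ and a rational $\delta>0$ such that

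$$\{x\in J^q:g_0=0,\ g_1\ge\delta,\dots,g_l\ge\delta\}$$

is nonempty and projects into $Y$.

Write the inequalities, including $\rho^2-x_j^2\ge0$, as equations with squared slack variables $s$. Let $\mathcal A'=\mathcal A_q[s]$, and let $g^\circ\in\mathcal A'$ be the sum of the squares of all the equations. The zero set $Z$ of $g^\circ$, in the variables $y=(x,s)$ with $x\in(-2,2)^q$, is nonempty and compact. Let $y^*$ be its lexicographically smallest point.

Choose $G_1,\dots,G_r\in\mathcal A'$ that vanish at $y^*$ and have independent gradients there, with $r$ maximal. Suppose that $r$ is less than the number of variables. Select $r$ variables with a nonzero Jacobian minor at $y^*$, and one further variable. Let $Vg$ be the Jacobian determinant of $(G_1,\dots,G_r,g)$ with respect to these $r+1$ variables. Then $V$ is a vector field that maps $\mathcal A'$ into itself, and $V(y^*)\ne0$. Let $\gamma$ be its integral curve through $y^*$.

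If $g\in\mathcal A'$ vanishes at $y^*$, then the maximality of $r$ gives $Vg(y^*)=0$. By iteration, $V^kg(y^*)=0$ for all $k$. By analyticity, $g$ vanishes along $\gamma$. Taking $g=g^\circ$ shows that $\gamma$ lies in $Z$.

Let $y_i$ be the first coordinate that is not constant on $\gamma$. It attains its minimum on $\gamma$ at $y^*$, so $Vy_i$ vanishes at $y^*$, and therefore along $\gamma$. But then $y_i$ is constant on $\gamma$, a contradiction.

Thus $y^*$ is a nonsingular zero of a square system $G$ with entries in $\mathcal A'$. This system is given by a recipe. On a small box around $y^*$ it has no other zero, so (P4) produces the constant $y^*$. Projecting and undoing the scaling gives $c^*$. □

**Theorem 2** *If $h$ is analytic near $Q$ and $S$ is a bounded definable set, then $\sigma_i$ is true for some $i$.*

*Proof* If $S=\emptyset$, take the empty list. Otherwise, let $\mathcal C$ consist of the functions that are locally of the form $x\mapsto P[h](x,c)$. Here $P$ is a recipe defined at $h$, $c$ is an arbitrary real vector, and $(x,c)$ is interior to $B_P$.

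These functions are analytic. They include the real polynomials and the elements of every $\mathcal A_q$. The constants are just further variables of a recipe, and (P2) allows us to shrink boxes. So $\mathcal C$ is closed under composition by (P2) and under differentiation by (P3). It is closed under local inversion by (P4), applied to $P[h](t,c)-y$.

Suppose that $\varphi\in\mathcal C$ vanishes on the hyperplane $x_j=a$. Near the hyperplane, $\varphi/(x_j-a)$ is a divided difference with $t'=a$. Elsewhere it is the product of $\varphi$ and a reciprocal supplied by (P4). Thus (F3) applies to $\mathcal C$.

After a rational scaling, (F2) shows that $S$ is the projection of a basic set $A\subset J^q$. Let $g_1,\dots,g_l$ be the functions describing $A$, including those describing $J^q$ and omitting those that vanish identically. Apply (F3) to their product, with $U=(-2,2)^q$ and $K=J^q$.

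Analytic germs have unique factorization. So in the local coordinates of (F3), each $g_i\circ\psi$ is itself a monomial times a nonvanishing function. Cover the compact set $\psi^{-1}(J^q)$ by finitely many closed coordinate cubes $[-\lambda,\lambda]^q$, with $\lambda$ rational. Choose them so small that these factorizations hold on each cube, and that $\psi$ is given near each cube by a single recipe with constants.

Split each cube according to the signs (negative, zero or positive) of the coordinates. On each piece, all the $g_i\circ\psi$ have constant signs. Hence $A$ is a finite union of images of pieces. The closure of a piece is $D[0,1]^q$ for a rational diagonal matrix $D$. Taking closures, projecting and undoing the scaling, we obtain

$$\operatorname{cl}S=\bigcup_{j=1}^s\{P_j[h](D_jt,c_j):t\in[0,1]^q\},\tag{4}$$

where all the points $(D_jt,c_j)$ are interior to $B_{P_j}$.

Keep $P_j$ and $D_j$ fixed. The set of all $c=(c_1,\dots,c_s)$ for which (4) and this interior condition hold is nonempty, bounded and definable. Let $c^*$ be the point of this set given by Lemma 4. By (P2), each mapping $t\mapsto P_j[h](D_jt,c_j^*)$ is given by a recipe on $[0,1]^q$. These recipes form the required list. □

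We can now prove the main result.

**Theorem 3** *Suppose that Assumption 1 holds and that the set $S$ defined by $\Phi$ is bounded.*

*a) If Assumption 2 holds, Algorithm 1 with variant A uses at most $2N$ evaluations of $H$, and*

$$d_H(S_N,S)=O(N^{-1/2})\ \text{ in probability},\qquad d_H(S_N,S)=O\Big(\sqrt{\tfrac{\log\log N}{N}}\Big)\ \text{ a.s.}$$

*b) Without Assumption 2, Algorithm 1 with variant B satisfies $d_H(S_N,S)=O(N^{-1/2}(\log N)^b)$ a.s., where $b$ depends on the problem.*

*In both cases, almost surely for all large $N$, the set $S_N$ is empty if and only if $S$ is. If $S\ne\emptyset$, let $z_N\in S_N$ be the value of the first selected recipe at the lowest vertex of its box. Then $z_N$ converges, at the same rates, to a nonrandom point of $\operatorname{cl}S$.*

*Proof* By Theorem 2 there is a first index $i^*$ for which $\sigma_{i^*}$ is true. It does not depend on the sample. By Lemma 1, (3) holds almost surely. Theorem 1, applied to the finitely many sentences $\sigma_1,\dots,\sigma_{i^*}$, shows that Step 2 selects $i^*$ for all large $N$.

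If $S=\emptyset$, the selected list is empty and so is $S_N$. Otherwise, Lemma 3 provides nonrandom $d$ and $C$ such that, almost surely for all large $N$, the selected recipes are defined at $u_N$ and

$$d_H(S_N,S)\le\max_{P\in L_{i^*}}\|P[u_N]-P[h]\|_0\le C\|u_N-h\|_d.\tag{5}$$

The middle term also bounds the distance from $z_N$ to the corresponding point computed from $h$. The probability that (5) fails at $N$ tends to zero. All the rates now follow from Lemma 1. □

*Remark 1* Let (1) be feasible and satisfy Assumptions 1 and 2. Then the whole sequence $z_N$ converges to one global solution. Almost surely, it stays within $\tau$ of that solution after $O(\tau^{-2}\log\log(1/\tau))$ evaluations. The same evaluations recover all the other solutions. Lagrange multipliers need not exist.

*Remark 2* Under Assumption 1, the topology of a compact definable $S$ can be identified exactly. By the triangulation theorem [6, Chapter 8], some formula, with suitable values of additional free variables, defines a homeomorphism from $S$ onto a finite simplicial complex. For a given formula and complex, the existence of such values is a sentence. Enumerate these sentences and take the first one declared true. By Theorem 1, the resulting complex is almost surely homeomorphic to $S$ for all large $N$. This gives the number of solutions, the number of connected components and the Betti numbers.

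## 4 Examples and limitations

We report no computations. The following examples show what the method gains and what cannot be improved.

First, no choice of the penalty parameter achieves the rate of Theorem 3. Let $n=1$, $f(x)=(x+1)^2$ and $H(x,\xi)=x^q-\xi$, with $q\ge3$ odd and $\xi$ standard normal. The solution is $0$.

With probability greater than $0.15$, the sample mean is at most $-N^{-1/2}$. On this event $f'>0$, $h_N>0$ and $h_N'\ge0$ for all $x>-N^{-1/(2q)}$. Hence every stationary point of $f+\mu h_N^2$ has error at least $N^{-1/(2q)}$, even if $\mu>0$ depends on the data. The same holds for the solution of any relaxed problem with constraint $|h_N|\le\delta$. In contrast, the recipe that solves $u^{(q-1)}(x)=0$ returns the solution at $u=h$ and is stable.

Second, consider a singular set of positive dimension. Let

$$h(x)=x_1^2\,(x_2-a(x_1))^3,$$

where $a$ is an unknown analytic function with $|a|<1$. The feasible set consists of a segment and the graph of $a$, which cross. The gradient of $h$ vanishes on both. A recipe for the graph takes two divided differences at $x_1=0$, differentiates twice in $x_2$, and solves for $x_2$. At $u=h$ the last equation is $6(x_2-a(x_1))=0$, which is nonsingular even at the crossing.

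The rate $N^{-1/2}$ cannot be improved, since $H(x,\xi)=x-\xi$ contains the estimation of a normal mean. Nor can Theorem 3 be made uniform over problems. For $h(x)=x^2-t$ with additive normal noise, the cases $t=0$ and $t=-1/N$ are asymptotically indistinguishable, but only the first is feasible. Dependence on the problem in "for all large $N$" is therefore unavoidable.

Finally, smoothness cannot replace analyticity.

**Proposition 1** *Let $\varepsilon_N\to0$ be positive, and let $\hat x_N$ be any estimator based on $\xi_1,\dots,\xi_N$. There is a problem with $n=1$ that satisfies Assumption 2, in which $h$ has a unique zero $x^*\in X$ and $|\hat x_N-x^*|$ is not $O(\varepsilon_N)$ in probability.*

*Proof* Let $\beta\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and be positive elsewhere. For $\xi=(a,b)\in[0,1]^2$ put $H(x,\xi)=\beta(a-x)+\beta(x-b)$.

Choose increasing integers $M_j$ with $\varepsilon_{M_j}\le3^{-j}/j$. Choose probabilities $p_j>0$ with $\sum_{i>j}p_i\le1/(jM_j)$. Given $\omega\in\{0,2\}^{\mathbb N}$, put $a_j=\sum_{i\le j}\omega_i3^{-i}$, and let $\xi=(a_j,a_j+3^{-j})$ with probability $p_j$. Then Assumption 2 holds, and the only zero of $h$ is $x^*=\sum_i\omega_i3^{-i}$.

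Draw $\omega$ uniformly. With probability at least $1-1/j$, the first $M_j$ samples all have indices at most $j$, so they do not depend on $\omega_{j+1}$. Changing $\omega_{j+1}$ moves $x^*$ by $2\cdot3^{-j-1}$. Hence

$$|\hat x_{M_j}-x^*|\ge3^{-j-1}\ge \tfrac j3\,\varepsilon_{M_j}$$

with probability at least $(1-1/j)/2$, on average over $\omega$. By the reverse Fatou lemma, for some fixed $\omega$ the upper limit of these probabilities is at least $1/2$. □

## 5 Conclusions

For an analytic expectation and smooth sampled functions with square integrable derivatives, every bounded set that can be described by a formula is recoverable at the Monte Carlo rate, using a number of evaluations proportional to the sample size. This covers the full solution set of (1) without any constraint qualification, and problems with any finite number of nested levels. With bounded variance alone, at most a power of $\log N$ is lost.

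The result determines the order of the evaluation cost for each fixed problem. It does not provide a practical solver: the enumeration and the tests are extremely expensive, and the method cannot certify that its choice has settled. It remains open to find efficient selection rules for structured classes, such as bilevel problems of small degeneracy, and to determine the sharp logarithmic factor in Theorem 3 b).
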